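# One step proximal point schemes without a common zero: convergence and sharp exponents of asymptotic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one step proximal point scheme in a complete CAT(0) space iterates a nested geodesic convex combination $T$ of the resolvents of countably many monotone vector fields. We study it, with fixed weights, when the fields need not have a common zero. If the displacements of the resolvents at one point have finite weighted mean, every bounded orbit $\Delta$-converges to a fixed point of $T$. If these displacements are bounded, consecutive points of a bounded orbit are at distance $O(n^{-2/5})$, uniformly in the space and the weights. The exponent $2/5$ is optimal for every infinite sequence of positive weights, even for projections, whereas the exponent in Hilbert space is $1/2$. More generally, under a $p$-th moment condition with $1<p<\infty$, the optimal exponent is $\min\{1-1/p,\ 2(p-1)/(5p-4)\}$.

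**Keywords:** CAT(0) space; monotone vector field; resolvent; inconsistent problem; asymptotic regularity; $\Delta$-convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 53C23

## 1. Introduction

Let $A_1,A_2,\dots$ be maximal monotone operators on a Hilbert space, with resolvents $J_1,J_2,\dots$, and put $J_0=I$. A parallel version of the proximal point algorithm [11] iterates $T=\sum_j\gamma_jJ_j$, where the weights $\gamma_j$ sum to one. This map is firmly nonexpansive. If it has a fixed point $o$, its orbits therefore converge weakly and satisfy

$$\|v_{n+1}-v_n\|\le \|v_0-o\|\,(n+1)^{-1/2};\tag{1.1}$$

see [3]. No common zero of the $A_j$ is needed. This matters in applications, since noisy constraints rarely intersect and the summands defining a mean or a median have different minimizers.

Chaipunya, Kohsaka and Kumam [6] defined monotone vector fields and their resolvents on a complete CAT(0) space. Salisu, Kumam and Sriwongsa [12] then proposed one step schemes built from the nested combinations

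$$T_0=I,\qquad T_j=(1-t_j)T_{j-1}\oplus t_jJ_j,\qquad t_j=\frac{\gamma_j}{\gamma_0+\dots+\gamma_j}.\tag{1.2}$$

They proved $\Delta$-convergence for finite and countable families, allowing variable weights but assuming a common zero. Accordingly, their applications to means and medians use the resolvent of the whole objective. The calculus of averaged maps in [4] also assumes common fixed points.

Without this assumption, the Hilbert space theory can fail: Lytchak and Petrunin [9] showed that cyclic projections need not be asymptotically regular. Positive results are known for the average of a nonexpansive map with the identity [10] and for the composition of two firmly nonexpansive maps [1, 8]. Closest to our problem, Sipoş [13] proved convergence, with an explicit rate of asymptotic regularity, for a convex combination of two firmly nonexpansive maps. We know of no published convergence theorem for (1.2) with three or more general resolvents and no common zero.

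We treat finite and countable families with fixed weights. Suppose that $\sum_j\gamma_jd(x,J_jx)<\infty$, so that $T=\lim_jT_j$ exists, and that $T$ has a fixed point $o$. We prove the following.

1. Every orbit $v_{n+1}=Tv_n$ $\Delta$-converges to a fixed point of $T$ (Theorem 3.4).
2. If the numbers $d(o,J_jo)$ have a finite $p$-th moment with respect to the weights, $1<p\le\infty$, then $d(v_n,v_{n+1})=O(n^{-a(p)})$, where
$$a(p)=\min\Big\{1-\frac1p,\ \frac{2(p-1)}{5p-4}\Big\},\qquad a(2)=\frac13,\qquad a(\infty)=\frac25 .\tag{1.3}$$
At $p=4/3$ our bound has an extra logarithm (Theorem 3.5).
3. The exponent $a(p)$ is optimal for each such $p$ and every infinite sequence of positive weights, even when all the $J_j$ are projections (Theorem 4.3).

As in [1], we compare the distances $d(v_n,v_{n+L})$ for different $L$ by means of a quadrilateral inequality. The new tool is a discrete Stokes estimate (Lemma 3.2). The lower bound uses the idea, due to [9], of parallel convex sets whose identifications do not close up. We need a quantitative form of it, in which a disc of radius $\rho$ travels around a triangle of bounded size and returns rotated by an angle of order $\rho^{-2}$.

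Section 2 collects known facts. Section 3 proves convergence and the upper bounds. Section 4 contains an application and the extremal examples.

## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space; see [2, 5]. We write $(1-t)x\oplus ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$, and $x\#y$ for the midpoint. Both operations are applied to maps pointwise. The metric is jointly convex, and

$$d^2((1-t)x\oplus ty,w)\le(1-t)d^2(x,w)+td^2(y,w)-t(1-t)d^2(x,y).\tag{2.1}$$

Applying (2.1) in each variable gives

$$4d^2(a\#b,c\#e)\le d^2(a,c)+d^2(a,e)+d^2(b,c)+d^2(b,e)-d^2(a,b)-d^2(c,e).\tag{2.2}$$

The nonnegativity of the right side is the *quadrilateral inequality*.

Projections onto nonempty closed convex sets are nonexpansive. A continuous convex function attains its minimum on every nonempty bounded closed convex set. A nonexpansive map has a fixed point if and only if its orbits are bounded. A bounded sequence $\Delta$-*converges* to $v$ if $v$ is the asymptotic centre of each of its subsequences.

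**Lemma 2.1** (Jensen's inequality, [14, Theorem 6.2]). *If $y$ minimizes $\sum_{i=1}^md^2(\cdot,a_i)$ and $f$ is continuous and convex, then $mf(y)\le\sum_if(a_i)$.*

**Lemma 2.2** ([7]). *Let $T:X\to X$ be nonexpansive and $\{v_n\}$ bounded. If $d(v_n,Tv_n)\to0$ and $d(v_n,z)$ converges for each fixed point $z$, then $\{v_n\}$ $\Delta$-converges to a fixed point.*

**Lemma 2.3** ([5, II.1.4, II.3.14, II.11.1]). *Local geodesics in a CAT(0) space are geodesics. The Euclidean cone over a circle of length at least $2\pi$ is CAT(0). Gluing two complete CAT(0) spaces along isometric closed convex subsets gives a complete CAT(0) space, in which both pieces embed isometrically.*

Let $\log_xy$ be the vector of length $d(x,y)$ pointing to $y$ in the tangent cone at $x$. A set-valued vector field $A$ is *monotone* if
$$\langle\xi,\log_xy\rangle+\langle\xi',\log_yx\rangle\le0\qquad(\xi\in Ax,\ \xi'\in Ay).$$
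It satisfies *condition* (S) if, for all $x$ and $\mu>0$, there is $w$ with $\mu^{-1}\log_wx\in Aw$. By [6], this defines a nonexpansive *resolvent* $J^A_\mu x=w$, whose fixed points are the zeros of $A$. Proximal maps of proper lower semicontinuous convex functions, and in particular projections, are resolvents.

For $J=J^A_\mu$ the definition gives $Jx=J^A_{\mu/2}(x\#Jx)$. Hence

$$d(Jx,Jy)\le d(x\#Jx,\ y\#Jy).\tag{2.3}$$

Our convergence proofs use only (2.3) and nonexpansiveness.

Fix resolvents $J_1,J_2,\dots$ of monotone vector fields satisfying (S), and put $J_0=I$. Fix weights $\gamma_j\ge0$ with $\gamma_0>0$ and $\sum_j\gamma_j=1$; finite families are included. Set $\beta_j=\gamma_0+\dots+\gamma_j$ and $\eta_j=1-\beta_j$. We always assume that

$$\sum_j\gamma_j\,d(x,J_jx)<\infty\tag{2.4}$$

for one, and hence every, $x$. For convex $f$ and $m>j$, induction in (1.2) gives

$$\beta_mf(T_mx)\le\beta_jf(T_jx)+\sum_{j<l\le m}\gamma_lf(J_lx).\tag{2.5}$$

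With $f=d(\cdot,x)$ and $j=0$, this shows that $\{T_mx\}$ is bounded. With $f=d(\cdot,T_jx)$, it then shows that $\{T_mx\}$ is Cauchy. Thus $T=\lim_mT_m$ exists and is nonexpansive, and

$$d(Tx,T_jx)\le\sum_{l>j}\gamma_l\,d(J_lx,T_jx).\tag{2.6}$$

## 3. Main results

For a nonexpansive map $F$, put
$$\delta_F(x,y)=d^2(x,y)-d^2(Fx,Fy)\ge0 .$$
The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

**Lemma 3.1.** *If $\beta_k\ge1/2$, then $\ \sum_{j\ge k}\gamma_j\big(\delta_{I\#J_j}+\delta_{J_j\#T_j}\big)\le3\delta_T$.*

*Proof.* Evaluate everything at a fixed pair of points, and put $E_j=\beta_j\delta_{T_j}$. Terms with $j=0$ or $\gamma_j=0$ vanish. For the other $j$, the function $\phi(\tau)=\delta_{(1-\tau)T_{j-1}\oplus\tau J_j}$ is concave. So for $\tau\ge t_j$ we have $\phi(\tau)\le\phi(0)+\frac{\tau}{t_j}(\phi(t_j)-\phi(0))$, that is,
$$\gamma_j\phi(\tau)\le\tau(E_j-E_{j-1})+(1-\tau)\gamma_j\phi(0).$$
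Taking $\tau=1$ and using (2.3), we get
$$\gamma_j\delta_{I\#J_j}\le\gamma_j\delta_{J_j}\le E_j-E_{j-1}.$$
In particular $E_j$ increases to $\delta_T$. Taking $\tau=(1+t_j)/2$ and $j\ge k$, we get
$$\gamma_j\delta_{J_j\#T_j}\le E_j-E_{j-1}+\tfrac12t_jE_{j-1}\le E_j-E_{j-1}+\gamma_j\delta_T .$$
Sum both estimates over $j\ge k$. ∎

Let $\mathbf x=(x_1,x_2,x_3)$ be a triple of diameter at most $r$, with indices read modulo $3$. For nonexpansive maps $A,B$, define the cyclic sum

$$\Lambda_{A,B}=\sum_{i=1}^3\big[d^2(Ax_i,Bx_{i+1})-d^2(Ax_i,Bx_i)-d^2(x_i,x_{i+1})\big].$$

It vanishes for translations of a Hilbert space. To estimate it, we fill in the triangle.

Given an integer $M\ge1$, a *net* consists of points $y_0=x_1,y_1,\dots,y_M=x_3$ and $z_0,\dots,z_{M-1}$. For a function $\psi$ on $X\times X$, put

$$\mathcal N[\psi]=M\sum_{i=0}^{M-1}\big(\psi(y_i,y_{i+1})+\psi(y_i,z_i)+\psi(z_i,y_{i+1})\big)+\frac1M\sum_{i=0}^{M-1}\big(\psi(x_1,z_i)+\psi(x_2,z_i)\big).$$

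Let $\mathcal E_M(\mathbf x)$ be the infimum of the energy $\mathcal N[d^2]$ over all nets. The energy is continuous and convex. It does not increase when the net is projected onto the intersection of the three closed balls $\bar B(x_i,r)$. Hence this intersection contains a minimizing net. We fix one, and from now on $\mathcal N$ refers to it. Then

$$\mathcal E_M(\mathbf x)\le4r^2,\qquad 0\le\mathcal N[\delta_T]\le\mathcal E_M(\mathbf x)-\mathcal E_M(T\mathbf x).\tag{3.1}$$

The first bound comes from equally spaced points on $[x_1,x_3]$. The second holds because $T$ maps our net to a net for $T\mathbf x$.

**Lemma 3.2.** *For all nonexpansive maps $A,B:X\to X$,*
$$|\Lambda_{A,B}|\le\frac{152\,r^2}{M}+16M\,\mathcal N[\delta_{A\#B}].$$

*Proof.* **Step 1: the net is almost straight.** Put $\bar z_i=y_i\#y_{i+1}$. Replacing $z_i$ by $\bar z_i$ cannot lower the energy. By (2.1), this gives $2Md^2(z_i,\bar z_i)\le 4r\,d(z_i,\bar z_i)/M$, so

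$$d(z_i,\bar z_i)\le2r/M^2.\tag{3.2}$$

For $0<i<M$ and continuous convex $f$, Lemma 2.1 gives

$$4f(y_i)\le f(y_{i-1})+f(y_{i+1})+f(z_{i-1})+f(z_i).\tag{3.3}$$

Take $f=d(x_1,\cdot)$. By (3.2) and (3.3), the sequence $f(y_i)+\frac43ri^2/M^2$ is convex, and it vanishes at $i=0$. Hence $d(y_0,y_1)\le3r/M$ and $d(y_0,z_0)\le4r/M$. The same bounds hold at the other end.

Now take $h=d^2(w,\cdot)$ with $w\in\{x_1,x_2\}$. Summing (3.3) for $h$ yields

$$\begin{aligned}\sum_{i=0}^{M-1}\big(h(y_i)+h(y_{i+1})-2h(z_i)\big)&\le2h(y_0)-h(y_1)-h(z_0)\\&\quad+2h(y_M)-h(y_{M-1})-h(z_{M-1})\le\frac{28r^2}{M}.\end{aligned}\tag{3.4}$$

**Step 2: one thin triangle.** Put $F=A\#B$ and
$$\lambda(y,y')=d^2(Ay,By')-\tfrac12d^2(Ay,By)-\tfrac12d^2(Ay',By')-d^2(y,y').$$
Thus $\lambda(y,y)=0$ and $\Lambda_{A,B}=\sum_i\lambda(x_i,x_{i+1})$. Inequality (2.2) for the midpoints $Fy,Fy'$, and the quadrilateral inequality, give respectively the two bounds

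$$-4\delta_F(y,y')\le\lambda(y,y')+\lambda(y',y)\le0.\tag{3.5}$$

Let $c=Ay\#By'$. Inequality (2.2) for the midpoints $Fw$ and $c$ gives

$$\lambda(y,w)+\lambda(w,y')-\lambda(y,y')\ge4d^2(Fw,c)-2d^2(w,y)-2d^2(w,y').\tag{3.6}$$

We next locate $c$. By (2.1), each of the sums $d^2(Fy,Ay)+d^2(Fy,By')$ and $d^2(Fy',Ay)+d^2(Fy',By')$ is at most $\frac12d^2(Ay,By')+\frac12d^2(y,y')$. So (2.2) gives
$$4d^2(Fy\#Fy',c)\le\delta_F(y,y').$$
Also $4d^2(F(y\#y'),Fy\#Fy')\le\delta_F(y,y')$, by (2.1) and nonexpansiveness. Therefore
$$d(F(y\#y'),c)\le\sqrt{\delta_F(y,y')}.$$

Suppose that $(y,y')$ is $(y_i,y_{i+1})$ or $(y_{i+1},y_i)$. By (3.2),
$$d(Fz_i,c)\le e_i:=2r/M^2+\sqrt{\delta_F(y_i,y_{i+1})}.$$
For $w\in\{x_1,x_2\}$ it follows that

$$d^2(Fw,c)\ge d^2(w,z_i)-\delta_F(w,z_i)-2re_i.\tag{3.7}$$

**Step 3: summation.** Sum (3.6) over $i$ with $w=x_2$ and $(y,y')=(y_i,y_{i+1})$. Sum it again with $w=x_1$ and $(y,y')=(y_{i+1},y_i)$, and add the two results.

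By (3.5), the interior terms $\lambda(y_i,w)+\lambda(w,y_i)$ are nonpositive, and the total left side is at most $\Lambda_{A,B}+4\sum_i\delta_F(y_i,y_{i+1})$. Write $Q=\mathcal N[\delta_F]$. By Cauchy–Schwarz, $\sum_ie_i\le2r/M+\sqrt Q$. Using (3.4) and (3.7), we obtain
$$\Lambda_{A,B}\ge-\frac{4Q}M-\frac{112r^2}M-4MQ-16r\Big(\frac{2r}M+\sqrt Q\Big)\ge-\frac{152r^2}M-16MQ .$$
The same bound holds for $\Lambda_{B,A}$, and $\Lambda_{A,B}+\Lambda_{B,A}\le0$ by (3.5). This gives the upper bound. ∎

For the rest of this section, $o$ is a fixed point of $T$. For an orbit $v_{n+1}=Tv_n$, put
$$g_j=d(o,J_jo),\qquad D_p=\max\{d(v_0,o),\|g\|_p\},$$
where $\|g\|_p=(\sum_j\gamma_jg_j^p)^{1/p}$ and $\|g\|_\infty=\sup_jg_j$. Put also
$$s_n=d(v_n,v_{n+1}),\qquad u_L(m)=d^2(v_m,v_{m+L}).$$
The sequences $s_n$ and $u_L(\cdot)$ are nonincreasing. Finally, set
$$G_L(m)=u_L(m+L)+u_L(m)+u_{2L}(m)-u_{L-1}(m+L)-u_{L-1}(m)-u_{2L+1}(m-1).$$

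**Lemma 3.3.** *Assume $D_1\le1$. Let $0<\eta\le1/2$, let $k$ be the least index with $\eta_k\le\eta$, and put $\zeta=\sum_{l>k}\gamma_l(4+g_l)$. For integers $L,M\ge1$ and $m>n\geq 0$, the triples $\mathbf x_m=(v_{m+2L},v_{m+L},v_m)$ satisfy*

$$G_L(m)\le C\Big(\frac{L^2s_n^2}M+\frac M\eta\big(\mathcal E_M(\mathbf x_m)-\mathcal E_M(\mathbf x_{m+1})\big)+\zeta(\zeta+s_n)\Big).\tag{3.8}$$

*Proof.* Write $s=s_n$ and $\mathbf x_m=(x_1,x_2,x_3)$, and let $x_i^-$ be the predecessor of $x_i$ in the orbit. Then $G_L(m)=\Pi-\Pi'$, where
$$\Pi=\sum_id^2(x_i,x_{i+1}),\qquad \Pi'=\sum_id^2(x_i^-,x_{i+1}).$$
Fix $j\ge k$. Apply the quadrilateral inequality with diagonals $[x_i,J_jx_{i+1}]$ and $[J_jx_i,T_jx_{i+1}]$, and sum over $i$. This gives

$$\Pi+\Lambda_{I,J_j}+\Lambda_{J_j,T_j}\le\sum_id^2(x_i,T_jx_{i+1}).\tag{3.9}$$

We bound the right side using $x_i=Tx_i^-$. Every orbit point $v$ satisfies $d(v,o)\le1$ and $d(J_lv,o)\le1+g_l$. For $l\ge k$, (2.5) and (2.6) then give $d(T_lv,o)\le3$ and $d(T_lv,Tv)\le\zeta$.

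Put $w=T_jx_{i+1}$. For $l>j$, (2.1) gives
$$\beta_ld^2(T_lx_i^-,w)-\beta_{l-1}d^2(T_{l-1}x_i^-,w)\le\gamma_l\big[d^2(J_lx_i^-,w)-(1-t_l)d^2(J_lx_i^-,T_{l-1}x_i^-)\big].$$
We have
$$d(J_lx_i^-,J_lx_i)\le s,\qquad d(w,x_{i+1})\le\zeta+s,\qquad d(T_{l-1}x_i^-,x_i)\le\zeta .$$
The two distances in the bracket are at most $4+g_l$, both before and after these substitutions. Also $t_l(4+g_l)\le2\zeta$. So the bracket is at most
$$d^2(J_lx_i,x_{i+1})-d^2(J_lx_i,x_i)+6(4+g_l)(\zeta+s).$$
Sum over $l>j$ and over $i$; the series converge by (2.4). Since $T_j$ is nonexpansive,
$$\sum_id^2(x_i,T_jx_{i+1})\le\beta_j\Pi'+\sum_{l>j}\gamma_l(\Lambda_{J_l,I}+\Pi)+18\zeta(\zeta+s).$$
Together with (3.9) and $\beta_j\ge1/2$, this yields
$$\tfrac12(\Pi-\Pi')\le|\Lambda_{I,J_j}|+|\Lambda_{J_j,T_j}|+\sum_{l>j}\gamma_l|\Lambda_{J_l,I}|+18\zeta(\zeta+s).$$
Average over $j\ge k$ with weights proportional to $\gamma_j$. By the choice of $k$, we have $\sum_{j\ge k}\gamma_j>\eta$. Lemma 3.2 with $r=2Ls$, followed by Lemma 3.1, bounds the average of the $\Lambda$-terms by
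$$C\big(L^2s^2/M+M\mathcal N[\delta_T]/\eta\big).$$
Now apply (3.1). ∎

**Theorem 3.4.** *Assume (2.4), and suppose that $T$ has a fixed point. Then every orbit $v_{n+1}=Tv_n$ satisfies $d(v_n,v_{n+1})\to0$ and $\Delta$-converges to a fixed point of $T$.*

*Proof.* Rescale the metric so that $D_1\le1$. Put $U_L=\lim_mu_L(m)$ and $V_L=U_L-U_{L-1}$. Then $G_L(m)\to2V_L-V_{2L+1}$. The sequence $\mathcal E_M(\mathbf x_m)$ converges, by (3.1).

In (3.8), let $m\to\infty$, then $M\to\infty$, and then $\eta\to0$. Since $\zeta\to0$ by (2.4), we get $V_{2L+1}\ge2V_L$. As $V_L\le4$ for all $L$, this forces $V_1=\lim_ns_n^2=0$. The distance from $v_n$ to any fixed point is nonincreasing, so Lemma 2.2 applies. ∎

With $a(p)$ as in (1.3), put $\varrho_p(n)=n^{-a(p)}$ for $p\ne4/3$, and $\varrho_{4/3}(n)=n^{-1/4}\log(n+1)$.

**Theorem 3.5.** *Let $1<p\le\infty$. If $T$ has a fixed point $o$ and $D_p<\infty$, then*
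$$d(v_n,v_{n+1})\le C_p\,D_p\,\varrho_p(n)\qquad(n\ge1).$$
*The constant $C_p$ is independent of the space, the vector fields and the weights. In particular, $d(v_n,v_{n+1})\le CD_\infty n^{-2/5}$.*

*Proof.* Rescale so that $D_p=1$; the case $D_p=0$ is trivial. Put $\sigma=1-1/p$ and $b=2\sigma/(1+4\sigma)$, so that $a(p)=\min\{\sigma,b\}$. In Lemma 3.3, Hölder's inequality gives $\zeta\le5\eta^\sigma$.

Fix $n$ with $s=s_n>0$, and note that $s\le2$. This time put
$$U_L=\frac1n\sum_{m=n+1}^{2n}u_L(m),\qquad V_L=U_L-U_{L-1}.$$
Then $V_1\ge s_{2n}^2$. Since the orbit has diameter at most $2$, also $V_L\le4s$.

Average (3.8) over $n<m\le2n$. The energies telescope, and $\mathcal E_M(\mathbf x_{n+1})\le16L^2s^2$. Because $u_L(m)\le L^2s^2$ for $m\ge n$, the shifts of $m$ in $G_L$ change the averages by at most $CL^3s^2/n$. Hence

$$2V_L-V_{2L+1}\le C\Big(L^2s^2\Big(\frac1M+\frac M{\eta n}\Big)+\eta^{2\sigma}+\eta^\sigma s+\frac{L^3s^2}n\Big).\tag{3.10}$$

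We choose the parameters separately for each $L$. Set
$$\eta=\Big(\frac{(Ls)^4}{n}\Big)^{1/(1+4\sigma)},\qquad M=\lceil\sqrt{\eta n}\,\rceil,\qquad\varepsilon_L=\frac{(Ls)^{4b-1}}{n^b\,s}.$$
Then $\eta^{2\sigma}=\varepsilon_LLs^2$ and $\sqrt{\eta n}=L/\varepsilon_L$. If $Ls\le64$ and $\varepsilon_L\le1/512$, it follows that $\eta\le1/2$, $\eta n\ge1$ and $L^2/n\le\varepsilon_L$. In that case (3.10) becomes

$$V_{2L+1}\ge2V_L-C\big(\varepsilon_L+\sqrt{\varepsilon_L/L}\big)Ls^2.\tag{3.11}$$

Choose $N$ with $32<2^Ns\le64$. Put $L_i=2^i-1$ and $\Sigma=\sum_{i=1}^N\varepsilon_{L_i}$, and suppose that $\Sigma\le1/512$. Divide (3.11) for $L=L_i$ by $2^i$ and sum over $1\le i\le N$. Since $L_{i+1}=2L_i+1$, we obtain
$$s_{2n}^2\le V_1\le2^{-N}V_{L_{N+1}}+C(\Sigma+\sqrt\Sigma)s^2\le\Big(\frac18+C(\Sigma+\sqrt\Sigma)\Big)s^2 .$$
Thus $s_{2n}\le s_n/2$ whenever $\Sigma$ is below a certain absolute constant.

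Comparison with geometric series gives
$$\Sigma\le\begin{cases}C_p\,n^{-b}/s,&p>4/3,\\ \log_2(64/s)\,n^{-1/4}/s,&p=4/3,\\ C_p\,(n^{-\sigma}/s)^{2-4b},&p<4/3.\end{cases}$$
So there is a constant $K_p$ such that $s_n\ge K_p\varrho_p(n)$ implies $s_{2n}\le s_n/2$.

Finally, $\varrho_p(n')\ge\varrho_p(n)/2$ for $n\le n'\le2n$. When $n$ is doubled, the ratio $s_n/\varrho_p(n)$ therefore at most doubles, and it does not increase if it is at least $K_p$. Since $s_1\le2$, this ratio is bounded in terms of $p$ along powers of two. Monotonicity of $s_n$ extends the bound to all $n$. ∎

The next corollary concerns scheme (3.12) of [12] with weights $\gamma_n^j=\gamma_j/\beta_n$, which evaluates only $n$ resolvents at step $n$.

**Corollary 3.6.** *Suppose that $T$ has a fixed point $o$ and that $\tau_n=\sum_{j>n}j\gamma_j(1+g_j)$ is finite. Then every sequence $w_{n+1}=T_nw_n$ $\Delta$-converges to a fixed point of $T$. If also $\|g\|_p<\infty$ with $p>1$, then $d(w_n,Tw_n)=O(\varrho_p(n)+\tau_{\lfloor n/2\rfloor})$.*

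*Proof.* By (2.5) and (2.6),
$$e_n:=d(w_{n+1},Tw_n)\le\sum_{l>n}\gamma_l\big(2d(w_n,o)+g_l+\|g\|_1/\gamma_0\big).$$
So $d(w_{n+1},o)$ is at most $(1+2\eta_n)d(w_n,o)$ plus a summable term. Since $\sum_n\eta_n<\infty$, the sequence is bounded, and $\sum_{i\ge n}e_i=O(\tau_n)$. Consequently $d(w_n,z)$ converges for each fixed point $z$. Moreover,
$$d(w_{n+m},Tw_{n+m})\le2\sum_{i\ge n}e_i+d(T^mw_n,T^{m+1}w_n).$$
Apply Theorem 3.4 and Lemma 2.2 for convergence. For the rate, apply Theorem 3.5 with $m\in\{n,n+1\}$. ∎

**Remark 3.7.** If all weights are positive and the fields have a common zero $z$, the fixed points of $T$ are exactly the common zeros. Indeed, $Tx=x$ gives $\delta_T(x,z)=0$. The proof of Lemma 3.1 then gives $\delta_{I\#J_j}(x,z)=0$, and (2.1) forces $J_jx=x$.

## 4. An application and extremal examples

### 4.1. Minimization problems and medians

**Corollary 4.1.** *Let $f_1,f_2,\dots$ be convex $1$-Lipschitz functions on $X$. Suppose that $f=\sum_{j\ge1}\gamma_jf_j$ converges absolutely and has bounded sublevel sets. Let $J_j$ be the proximal map of $f_j$ with parameter $\mu>0$. Then every orbit of $T$ $\Delta$-converges to a point $v$ with $f(v)\le\min f+\mu/2$, and*
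$$d(v_n,v_{n+1})=O(n^{-2/5}),\qquad f(v_n)\le\min f+\mu/2+O(n^{-2/5}).$$

*Proof.* The proximal inequality [1, (4)] reads
$$d^2(J_jx,y)\le d^2(x,y)-d^2(x,J_jx)-2\mu\big(f_j(J_jx)-f_j(y)\big).$$
With $y=x$ it gives $d(x,J_jx)\le\mu$, so $d(x,Tx)\le\mu$. With the Lipschitz bound and (2.5), it also gives

$$d^2(Tx,y)\le d^2(x,y)-2\mu\big(f(x)-f(y)\big)+\mu^2.\tag{4.1}$$

Let $y$ minimize $f$. Outside the bounded set $\{f\le f(y)+\mu/2\}$, the map $T$ decreases the distance to $y$. Hence its orbits are bounded, and it has a fixed point. The assertions follow from Theorems 3.4 and 3.5 and from (4.1). ∎

For $f_j=d(\cdot,a_j)$ with $\sum_j\gamma_jd(x,a_j)<\infty$, this is the geometric median problem for countably many points. Each resolvent is explicit: it moves $x$ towards $a_j$ by $\min\{\mu,d(x,a_j)\}$.

### 4.2. A small triangle that rotates a large disc

Let $\mathbb D\subset\mathbb C$ be a closed disc centred at $0$. Call two maps $\mathsf f,\mathsf g:\mathbb D\to Y$ *parallel at distance $a$* if they are the two ends of an isometric embedding of the Euclidean cylinder $\mathbb D\times[0,a]$.

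**Proposition 4.2.** *There is an absolute constant $c_0>0$ with the following property. For $\rho\ge1$, let $\mathbb D=\{|z|\le\rho/20\}$. There exist a proper CAT(0) space $Y$, an angle $\theta\in[c_0\rho^{-2},\rho^{-2}]$ and isometric embeddings $\mathsf u,\mathsf v,\mathsf w:\mathbb D\to Y$ such that:*

*(i) $\mathsf v$ and $\mathsf u$ are parallel at a distance $a_1\in[19,21]$;*

*(ii) $\mathsf u$ and $\mathsf w$ are parallel at distance $a_2=\sqrt{109}$;*

*(iii) $\mathsf w$ and $z\mapsto\mathsf v(e^{i\theta}z)$ are parallel at distance $a_2$;*

*(iv) $\mathsf w(z)$ is the point nearest to $\mathsf u(z)$ in the cylinder $Z$ given by (iii).*

*Proof.* **Step 1: four rotations of $\mathbb C^2$.** Fix a small absolute constant $\alpha\in(0,1/40]$. Put
$$\varphi=\arg(\rho^2+e^{i\alpha})\in(0,\alpha),\quad \omega=e^{i(\alpha-2\varphi)},\quad \chi=e^{i\alpha}-1,\quad (c,c')=\frac{(\rho,1)}{\sqrt{1+\rho^2}}.$$
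Then $1+\chi c'^2=\bar\omega(1+\chi c^2)$. Write points of $\mathbb C^2$ as $q=(\xi,z)$, and set
$$\nu_1=(c,-c'\omega),\quad\nu_2=(c,c'),\quad\nu_3=(c,c'\omega),\quad\nu_4=(c,-c'),$$
$$P_1=P_2=(-2,\rho),\qquad P_3=P_4=(2,-\rho).$$
With the Hermitian product linear in its first variable, let
$$R_kq=q+\chi\langle q-P_k,\nu_k\rangle\nu_k.$$
This is the rotation through $\alpha$ about a complex line. Put $H_0=I$ and $H_k=R_k\cdots R_1$.

The linear part of $R_1$ sends $(0,1)$ to $\bar\omega(-\chi cc',1+\chi c^2)$. The linear part of $R_2$ sends this vector to $(0,\bar\omega e^{i\alpha})=(0,e^{2i\varphi})$. Their product is unitary with determinant $e^{2i\alpha}$, so it equals $\operatorname{diag}(e^{2i(\alpha-\varphi)},e^{2i\varphi})$. Conjugating by $\operatorname{diag}(1,-1)$ shows that $R_4R_3$ has the same linear part.

Since $R_2R_1$ fixes $P_1$ and $R_4R_3$ fixes $P_3$, we get

$$H_4(\xi,z_*+z)=(h(\xi),\,z_*+e^{i\theta}z),\qquad \theta=4\varphi,\quad z_*=i\rho\tan\varphi .\tag{4.2}$$

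Here $h$ is the composition of the rotations through $2(\alpha-\varphi)$ about $-2$ and $2$. From $\tan\varphi=\sin\alpha/(\rho^2+\cos\alpha)$ we obtain $\rho^{-2}\sin\alpha\le\theta\le\rho^{-2}$ and $|z_*|<\rho/20$.

The affine functions $\ell_k(q)=\langle q-P_k,\nu_k\rangle/c$ are
$$\ell_1=\xi+2+\bar\omega-\bar\omega z/\rho,\qquad\ell_2=\xi+1+z/\rho,$$
$$\ell_3=\xi-2+\bar\omega+\bar\omega z/\rho,\qquad\ell_4=\xi-3-z/\rho .$$
The map $R_k$ changes each of $\xi$ and $z/\rho$ by at most $\alpha|\ell_k|$, and $|\omega-1|\le\alpha$. So we can fix $\alpha$, independently of $\rho$, such that on $\Omega=\{|\xi|<11,\ |z|<\rho/10\}$,

$$|h(\xi)-\xi|\le\tfrac14,\qquad|\ell_k(H_lq)-(\xi-2k+5)|\le\tfrac14\qquad(1\le k\le4,\ 0\le l\le4).\tag{4.3}$$

**Step 2: the space.** Let $K$ be the Euclidean cone of total angle $2\pi+\alpha$, and let $Y_1,\dots,Y_4$ be copies of $K\times\mathbb C$. For each $k$, use unitary coordinates $(re^{i\vartheta},z')$ on $\mathbb C^2$ centred at $P_k$, with $re^{i\vartheta}=c\,\ell_k$. Define two local isometries into $Y_k$ by the formula
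$$\iota_k^\pm(q)=((r,\vartheta),z'),$$
using the branch $\vartheta\in(-\pi/2,3\pi/2)$ for $\iota_k^+$ and the branch $\vartheta\in(\pi/2,5\pi/2)$ for $\iota_k^-$. Then

$$\begin{aligned}\iota_k^+(q)&=\iota_k^-(q)&&\text{if }\operatorname{Re}\ell_k(q)<0,\\ \iota_k^+(q)&=\iota_k^-(R_kq)&&\text{if }\operatorname{Re}\ell_k(q)>0\text{ and }\operatorname{Re}\ell_k(R_kq)>0.\end{aligned}\tag{4.4}$$

For $k=1,2,3$, both $\iota_k^-$ and $\iota_{k+1}^-$ are isometric embeddings of the closed convex set
$$O_k=\{\operatorname{Re}\ell_k\ge\tfrac12,\ \operatorname{Re}\ell_{k+1}\le-\tfrac12\}.$$
Glue $Y_k$ to $Y_{k+1}$ along these two copies of $O_k$. By Lemma 2.3, the result $Y$ is a proper CAT(0) space.

**Step 3: two charts.** Let $\Omega^\pm$ be the part of $\Omega$ where $\pm\operatorname{Im}\xi>1/2$ or $|\operatorname{Re}\xi|>4$. Let $S_1,\dots,S_4$ be the sets where $\operatorname{Re}\xi$ lies, respectively, in
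$$(-\infty,-\tfrac74),\qquad(-\tfrac94,\tfrac14),\qquad(-\tfrac14,\tfrac94),\qquad(\tfrac74,\infty).$$
Define $\Phi^-=\iota_k^-$ on $\Omega^-\cap S_k$, and $\Phi^+=\iota_k^+\circ H_{k-1}$ on $\Omega^+\cap S_k$. By (4.3), the arguments avoid the branch cuts.

For $q\in\Omega\cap S_k\cap S_{k+1}$, (4.3) places every $H_lq$ in $O_k$. So the two definitions of $\Phi^-$ agree there. Those of $\Phi^+$ agree too, because (4.4) gives
$$\iota_k^+(H_{k-1}q)=\iota_k^-(H_kq)=\iota_{k+1}^-(H_kq)=\iota_{k+1}^+(H_kq).$$
In the same way,

$$\Phi^+=\Phi^-\ \text{ where }\operatorname{Re}\xi<-4,\qquad \Phi^+=\iota_4^-\circ H_4\ \text{ where }\operatorname{Re}\xi>4.\tag{4.5}$$

The maps $\Phi^\pm$ send line segments to local geodesics. By Lemma 2.3, they are isometric on every convex subset of $\Omega^\pm$.

Put $\xi_u=-10-i$, $\xi_w=2i$ and $\xi_v=10-i$, and define
$$\mathsf u(z)=\Phi^\pm(\xi_u,z_*+z),\quad\mathsf w(z)=\Phi^+(\xi_w,z_*+z),\quad\mathsf v(z)=\Phi^-(h(\xi_v),z_*+z).$$
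By (4.2) and (4.5), $\Phi^+(\xi_v,z_*+z)=\mathsf v(e^{i\theta}z)$. The cylinder $[\xi_u,h(\xi_v)]\times(z_*+\mathbb D)$ lies in $\Omega^-$. The cylinders over $[\xi_u,\xi_w]$ and $[\xi_w,\xi_v]$ lie in $\Omega^+$. This proves (i)–(iii).

The planar angle at $\xi_w$ between $\xi_u$ and $\xi_v$ is obtuse. Computing in the chart $\Phi^+$, the angle at $\mathsf w(z)$ between $\mathsf u(z)$ and any other point of $Z$ is therefore at least $\pi/2$. Triangle comparison gives (iv). ∎

### 4.3. Optimality of the exponents

**Theorem 4.3.** *Let $\gamma_j>0$ for all $j\ge0$, and let $1<p\le\infty$.*

*(a) For infinitely many $n$ there exist a proper CAT(0) space, projections $J_j$ ($j\ge1$) onto compact convex sets, a fixed point $o$ of $T$ and an orbit with $0<D_p<\infty$ such that*
$$d(v_n,v_{n+1})\ge c\,D_p\,n^{-a(p)}.$$
*Here $c>0$ is an absolute constant.*

*(b) There is a single complete CAT(0) space, with projections $J_j$, a fixed point $o$ of $T$ and an orbit with $D_p<\infty$, for which $d(v_n,v_{n+1})$ is not $O(n^{-a})$ for any $a>a(p)$.*

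*Proof.* (a) Take a large index $k$, and put $\eta=\eta_k\le1/2$ and $\sigma=1-1/p$. Apply Proposition 4.2 with
$$\rho=\eta^{-\sigma}\ \text{ if }p\ge4/3,\qquad\rho=1\ \text{ if }p<4/3.$$
Glue two copies of $Y$ along $Z$. They share $\mathsf v$ and $\mathsf w$, and contain copies $\mathsf u_1,\mathsf u_2$ of $\mathsf u$. By (iv), $\mathsf w(z)$ is the midpoint of $\mathsf u_1(z)$ and $\mathsf u_2(z)$.

Next attach a half-cylinder $\mathbb D\times[0,\infty)$ along each of $\mathsf u_1$, $\mathsf u_2$ and $\mathsf v$. Denote the sections at height $b$ by $\mathsf u_1^b$, $\mathsf u_2^b$ and $\mathsf v^b$. The resulting space $X$ is proper and CAT(0).

Each attached half-cylinder continues isometrically every cylinder that ends at its base, because
$$\min_{z''\in\mathbb D}\Big(\sqrt{t^2+|z-z''|^2}+\sqrt{b^2+|z''-z'|^2}\Big)=\sqrt{(t+b)^2+|z-z'|^2}.$$
In particular, the path through $\mathsf u_1^{b_1}(z)$, $\mathsf u_1(z)$, $\mathsf w(z)$, $\mathsf u_2(z)$, $\mathsf u_2^{b_2}(z)$ is a local geodesic, and hence a geodesic.

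Define nonnegative heights by
$$a_2+b_1=\frac{a_2}{\beta_1},\qquad a_2+b_2=\frac{a_2}{\beta_k-\beta_1},\qquad a_1+b_0=\frac{a_1+b_1}{t_1},\qquad b_3=\frac{1-\eta}{\eta}\,a_2 .$$
Let $J_1$ be the projection onto $\mathsf u_1^{b_0}(\mathbb D)$. Let $J_2=\dots=J_k$ be the projection onto $\mathsf u_2^{b_2}(\mathbb D)$. For $j>k$, let $J_j$ be the projection onto $\mathsf v^{b_3}(\mathbb D)$.

Each of these projections sends $\mathsf v(z)$ to the point with the same parameter $z$. Therefore
$$T_1\mathsf v(z)=\mathsf u_1^{b_1}(z),\qquad T_k\mathsf v(z)=\mathsf w(z),\qquad T\mathsf v(z)=(1-\eta)\mathsf w(z)\oplus\eta\,\mathsf v^{b_3}(z).$$
Consider the flat half-cylinder formed by $Z$ and the piece attached along $\mathsf v$. In it, the points $\mathsf v(z)$, $\mathsf w(z)$ and $\mathsf v^{b_3}(z)$ have coordinates $(z,0)$, $(e^{i\theta}z,-a_2)$ and $(z,b_3)$. Hence

$$T\mathsf v(z)=\mathsf v(\kappa z),\qquad\kappa=(1-\eta)e^{i\theta}+\eta .\tag{4.6}$$

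Here $|1-\kappa|\ge\theta/4$ and $|\kappa|^2\ge1-\eta\theta^2\ge1-\eta\rho^{-4}$.

Take $o=\mathsf v(0)$, $v_0=\mathsf v(\rho/20)$ and $n=\lfloor\rho^4/\eta\rfloor$. Then $|\kappa|^n\ge1/2$, so
$$d(v_n,v_{n+1})=\frac\rho{20}\,|\kappa|^n\,|1-\kappa|\ge\frac{c_0}{160\,\rho}.$$
For $j\le k$, the numbers $g_j$ are bounded in terms of $\gamma_1$ and $\gamma_2$ alone. For $j>k$, we have $g_j=b_3\le11/\eta$. Thus $D_p\le12\eta^{-\sigma}$ for large $k$, and
$$d(v_n,v_{n+1})\ge\frac{c_0}{1920}\,D_p\,\frac{\eta^\sigma}{\rho}.$$
For both choices of $\rho$,
$$\eta^\sigma/\rho=(\rho^4/\eta)^{-a(p)}\ge(2n)^{-a(p)}.$$
Since $n\to\infty$ as $k\to\infty$, this proves (a).

(b) Choose examples $X_i$ from (a) with times $n_i\ge2^{i^2}$, rescaled so that $D_p=2^{-i}$. Form their $\ell^2$-product based at the fixed points. For each $j$, take the product of the $j$-th convex sets; it is nonempty because $g_j\le D_p/\gamma_j$ in each factor.

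Geodesics and projections act coordinatewise, and so does $T$. Minkowski's inequality gives $D_p\le1$ in the product. Finally, $d(v_{n_i},v_{n_i+1})\ge c\,2^{-i}n_i^{-a(p)}$, which proves (b). ∎

**Remark 4.4.** Only three distinct projections occur in (a). Merging equal neighbouring terms shows that no bound independent of the weights can improve the exponent $a(p)$, even for three resolvents.

## 5. Conclusions

With fixed weights and under (2.4), the one step scheme needs no common zero: bounded orbits $\Delta$-converge in every complete CAT(0) space. Its worst-case rate of asymptotic regularity, however, is slower than (1.1). For bounded displacements and any infinite sequence of positive weights, the optimal exponent is $2/5$.

Formula (4.6) explains this value. A tail of weight $\eta$ leaves room for a rotation of order $\eta^2$, and damps it only at a rate of order $\eta^5$. Under a $p$-th moment condition the optimal exponent is (1.3). We have not determined whether the logarithm at $p=4/3$ is necessary.
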